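# SHARP RATES OF LEVITIN–POLYAK WELL-POSEDNESS FOR VARIATIONAL INEQUALITIES WITH WEAKLY CLOSED COERCIVE MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a monotone mapping with nonempty values and weakly closed graph on an $s$-uniformly convex Banach space, and let $F$ be coercive and bounded on bounded sets. We consider the associated mixed variational inequalities whose convex term is Lipschitz on bounded sets. We prove that their Levitin–Polyak $\epsilon$-approximating solution sets have measure of noncompactness $O(\epsilon^{1/(2s)})$, although no modulus of monotonicity is assumed. An explicit mapping on $\ell_s$ shows that the exponent cannot be improved. We also find the optimal exponents for $\alpha$-approximating solutions in bounded sets and for inclusion problems. On a $q$-uniformly smooth space, every everywhere defined weakly closed monotone mapping is shown to be locally Hölder with respect to the measure of noncompactness, with optimal exponent $(q-1)/(q+1)$. On every reflexive space such a mapping is compact-valued and norm upper semicontinuous.

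2020 *Mathematics Subject Classification.* 49J40, 49K40, 47H05, 47H08.

*Key words and phrases.* Generalized mixed variational inequality, Levitin–Polyak well-posedness, weakly closed graph, measure of noncompactness, optimal exponent.

## 1. Introduction

Tykhonov [14] called a minimization problem well-posed when its minimizing sequences converge to a unique minimizer. Levitin and Polyak [11] admitted sequences that are only asymptotically feasible, and the resulting property is called LP well-posedness. For problems with several solutions, Furi and Vignoli [7] proposed to test the sets of approximate solutions with the Kuratowski measure of noncompactness $\mu$.

In 2008, Fang, Huang and Yao [5] applied these ideas to mixed variational inequalities in Hilbert spaces, and Ceng and Yao [4] treated set-valued mappings $F$. In 2012, Li and Xia [12] studied LP well-posedness in reflexive spaces for compact-valued $F$. In 2016, Ceng, Xia and Yao [3] replaced compactness of the values by local boundedness and weak closedness of the graph, with $F$ monotone in most of their results. They also allowed a tolerance $\alpha$ that is positively homogeneous of degree $p>1$. By [3, Theorem 3.6], strong LP $\alpha$-well-posedness in the generalized sense holds exactly when the approximating solution sets $\Omega_\alpha(\epsilon)$ are nonempty and $\mu(\Omega_\alpha(\epsilon))\to0$.

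This criterion gives no rate, and the general regularity theory of monotone mappings does not supply one. A monotone mapping is locally bounded in the interior of its domain [13], and in a reflexive space it is norm continuous on a dense $G_\delta$ subset of that interior [6]; see also [15]. Quantitative conclusions are usually drawn from quantitative hypotheses. For instance, Kasyanov [10] recently derived stability and properness from an assumed Gårding inequality of power type. The closest precedent known to us for exploiting weak continuity is the work of Gossez and Lami Dozo [8] on duality mappings, which depends on the existence of a potential.

In this paper we show that weak closedness and monotonicity together force rates, and we determine the best ones. Let $F$ be weakly closed and monotone, with nonempty values.

(a) If $X$ is $q$-uniformly smooth, then locally $\mu(F(E))\le C\mu(E)^{(q-1)/(q+1)}$ (Theorem 3.1). In every reflexive space, $F$ is compact-valued and norm upper semicontinuous (Theorem 3.2).

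(b) Let $X$ be $s$-uniformly convex, let $F$ be coercive and bounded on bounded sets, and let the convex term be Lipschitz on bounded sets. If $\alpha=0$ or the constraint set is bounded, then
$$\mu(\Omega_\alpha(\epsilon))\le C\epsilon^{\kappa},\qquad \kappa=\begin{cases}\dfrac{p-1}{p(2s-1)},&1<p\le 2s,\\[2mm] \dfrac1{2s},&p\ge 2s\ \text{ or }\ \alpha=0\end{cases}$$
(Theorem 4.2). For the associated inclusion problem the exponent is $1/(2s-1)$ (Theorem 5.1).

(c) None of these exponents can be increased (Theorem 6.2).

In Hilbert space the exponent is $1/3$ in (a), and $1/4$ in (b) with $\alpha=0$. The lower bounds there come from the cubic mapping $G(x)_n=x_n^3+2x_n\sum_{k<n}x_k^2$ on $\ell_2$. For subdifferentials $1/4$ improves to $1/2$ (Proposition 4.3), so the extremal mappings cannot have a potential.

Throughout, *weakly closed* refers to the weak topologies of both $X$ and $X^*$. The term is not formally defined in [3], and the limit passages there need only norm-by-weak closedness. Under that weaker property no rate exists (Example 6.3).

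## 2. Preliminaries

Let $X$ be a real reflexive Banach space and $K\subset X$ a nonempty closed convex set. Let $F:X\to2^{X^*}$, and let $\phi:X\to\mathbf R\cup\{+\infty\}$ be convex and lower semicontinuous with $K\cap\operatorname{dom}\phi\ne\emptyset$. We consider the problem

$$\mathrm{GMVI}(F,\phi,K):\ \text{find }x\in K,\ u\in F(x)\text{ with }\langle u,x-y\rangle+\phi(x)-\phi(y)\le0,\quad\forall y\in K.$$

Let $\alpha:X\to[0,\infty)$ be continuous and positively homogeneous of degree $p>1$. Then $\alpha$ is bounded by a multiple of $\|\cdot\|^p$. When $\alpha=0$, any $p$ may be used. As in [3], $\Omega_\alpha(\epsilon)$ is the set of $x\in\operatorname{dom}\phi$ such that $d(x,K)\le\epsilon$ and, for some $u\in F(x)$,
$$\langle u,x-y\rangle+\phi(x)-\phi(y)\le\alpha(x-y)+\epsilon,\quad\forall y\in K.\tag{2.1}$$

We write $B(x,R)$ for a closed ball, $B_R=B(0,R)$, and $\rightharpoonup$ for weak convergence. The exponent conjugate to $s$ is $s'$. The number $\mu(E)$ is the infimum of all $t>0$ such that $E$ is covered by finitely many sets of diameter less than $t$.

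**Definition 2.1.** The mapping $F$ is said to be

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in F(x)$ and $v\in F(y)$;

(ii) *weakly closed* if $x_n\rightharpoonup x$, $u_n\rightharpoonup u$ and $u_n\in F(x_n)$ imply $u\in F(x)$;

(iii) *coercive* if $\inf_{v\in F(z)}\langle v,z\rangle/\|z\|\to+\infty$ as $\|z\|\to\infty$.

If $F$ is weakly closed, the intersection of its graph with a closed ball of $X\times X^*$ is weakly compact, by the Eberlein–Šmulian theorem. Hence (ii) also holds for bounded nets.

**Definition 2.2.** Let $1<q,s<\infty$. We say that $X$ has property $(S_q)$ if there is $\beta\ge1$ such that
$$\limsup_n\|x+h_n\|^q\le\|x\|^q+\beta^q\limsup_n\|h_n\|^q$$
whenever $x\in X$ and $h_n\rightharpoonup0$. It has property $(C_s)$ if there is $a\in(0,1]$ such that, for all such $x$ and $h_n$,
$$\liminf_n\|x+h_n\|^s\ge\|x\|^s+a^s\liminf_n\|h_n\|^s.$$

Xu [16] proved that a $q$-uniformly smooth space satisfies $\|x+h\|^q\le\|x\|^q+q\langle J_qx,h\rangle+c\|h\|^q$, where $J_q$ is the duality mapping. He also proved that an $s$-uniformly convex space satisfies $\|x+h\|^s\ge\|x\|^s+s\langle j,h\rangle+c\|h\|^s$ for $j\in J_sx$, with $c>0$. These spaces therefore have $(S_q)$ and $(C_s)$, respectively. For every $1<s<\infty$, the space $\ell_s$ has both $(S_s)$ and $(C_s)$, as one sees by approximating $x$ by finitely supported vectors.

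**Lemma 2.3** (see [13]). *A monotone mapping is locally bounded at every interior point of its domain. If a maximal monotone mapping on a reflexive space is locally bounded at a point of its domain, then that point is interior to the domain.*

**Lemma 2.4.** (i) *Let $E\subset X$ be bounded and $\theta\ge0$. Suppose that $t\le\theta$ whenever $x_n\in E$, $x_n\rightharpoonup x$ and $\|x_n-x\|\to t$. Then $\mu(E)\le4\theta$.*

(ii) *If $u_n\rightharpoonup u$ in $X^*$ and $\|u_n-u\|\to\rho$, then along a subsequence there are $g_n\in B_1$ with $g_n\rightharpoonup0$ and $\langle u_n,g_n\rangle\to\rho/2$.*

(iii) *If $X$ has $(C_s)$, then $X^*$ has $(S_{s'})$.*

*Proof.* (i) Otherwise choose $\eta$ with $2\theta<\eta<\mu(E)/2$. Finitely many balls of radius $\eta$ cannot cover $E$, so $E$ contains a sequence with mutual distances greater than $\eta$. A subsequence as in the hypothesis gives $2t\ge\eta>2\theta$, a contradiction.

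(ii) Choose $k_n\in B_1$ with $\langle u_n-u,k_n\rangle=\|u_n-u\|$. Pass to a subsequence with $k_n\rightharpoonup k$, and put $g_n=(k_n-k)/2$.

(iii) Let $u\in X^*$, $u_n\rightharpoonup0$ and $\theta=\limsup\|u_n\|$. Pass to a subsequence realizing $\limsup\|u+u_n\|$. We may assume that $u+u_n$ attains its norm at $x+h_n\in B_1$, where $h_n\rightharpoonup0$ and $\|h_n\|\to\eta$. Then $\|x\|^s+(a\eta)^s\le1$, and Hölder's inequality gives
$$\lim\|u+u_n\|\le\|u\|\|x\|+\theta\eta\le\big(\|u\|^{s'}+(\theta/a)^{s'}\big)^{1/s'}.\qquad\square$$

We shall use iterated limits, as in the theory of spreading models begun in [2]. Fix a free ultrafilter $\mathcal U$ on $\mathbf N$. For a bounded function $g$ on $\mathbf N^k$ with values in $\mathbf R$, $X$ or $X^*$, put
$$\operatorname{Lim}g=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}g(n_1,\dots,n_k),$$
where vector limits are weak. This is the limit along the ultrafilter of sets $A\subset\mathbf N^k$ with $\operatorname{Lim}1_A=1$, and "almost all" refers to that ultrafilter. A function on $\mathbf N^0$ is a constant.

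The next proposition is the source of our exponents. It applies monotonicity to a sum and a shifted copy of a shorter sum.

**Proposition 2.5.** *Let $F$ be monotone and weakly closed, and let $D\subset X$. Let $f:X\to X^*$ be bounded on bounded sets, with $f(x)\in F(x)$ for $x\in D$. Let $b_n\rightharpoonup0$ and $h_n\rightharpoonup0$. For bounded $z:\mathbf N^k\to X$ put*
$$S(z)=\operatorname{Lim}\,\langle f(z(n_1,\dots,n_k)),\,h_{n_1}+\dots+h_{n_k}\rangle,$$
*so that $S(z)=0$ if $k=0$. Let $k\ge1$, and let $z:\mathbf N^k\to X$ and $z':\mathbf N^{k-1}\to X$ be bounded, with almost all values in $D$. Suppose that $\operatorname{Lim}z'=y$ and*
$$z(n_1,\dots,n_k)-z'(n_2,\dots,n_k)=b_{n_1}+h_{n_2}+\dots+h_{n_k}.\tag{2.2}$$
*Then there is a bounded sequence $\{v_n\}$, with $v_n\in F(y+b_n)$ for almost all $n$, such that*
$$S(z)\ge S(z')+\lim_{n,\mathcal U}\langle v_n,h_n-b_n\rangle .$$

*Proof.* Let $v_n$ be the iterated limit of $f(z(n,n_2,\dots,n_k))$ in $n_2,\dots,n_k$. By (2.2), the corresponding limit of $z(n,n_2,\dots,n_k)$ is $y+b_n$. For almost all $n$, almost all of these points lie in $D$, so weak closedness gives $v_n\in F(y+b_n)$.

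By monotonicity, for almost all $(n_1,\dots,n_k)$,
$$\Big\langle f(z(n_1,\dots,n_k)),\,b_{n_1}+\sum_{j\ge2}h_{n_j}\Big\rangle\ge\Big\langle f(z'(n_2,\dots,n_k)),\,b_{n_1}+\sum_{j\ge2}h_{n_j}\Big\rangle .$$
The iterated limit of the left side is $S(z)-\lim_{\mathcal U}\langle v_n,h_n-b_n\rangle$. That of the right side is $S(z')+\lim_{\mathcal U}\langle\operatorname{Lim}f(z'),b_n\rangle$, which equals $S(z')$ because $b_n\rightharpoonup0$. $\square$

## 3. Compactness of Weakly Closed Monotone Mappings

In this section we estimate how much a weakly closed monotone mapping can increase the measure of noncompactness. Coercivity is not needed.

**Theorem 3.1.** *Let $X$ have $(S_q)$ with constant $\beta$, and let $F$ be monotone and weakly closed. Suppose that on $B(x_0,R)$ the values of $F$ are nonempty and bounded in norm by $M$. Then, for every $E\subset B(x_0,R/2)$,*
$$\mu(F(E))\le2^{10}\beta^2M\Big(\frac{\mu(E)}R\Big)^{\gamma},\qquad\gamma=\frac{q-1}{q+1}.$$

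*Proof.* Fix $t>\mu(E)$. Let $x_n\in E$ and $u_n\in F(x_n)$, with $u_n\rightharpoonup u$ and $\|u_n-u\|\to\rho$. By Lemma 2.4(i), applied in $X^*$, it suffices to prove
$$\rho\le2^8\beta^2M(t/R)^\gamma.\tag{3.1}$$

Passing to a subsequence, we may assume that the $x_n$ lie in a set of diameter less than $t$ and that $x_n\rightharpoonup y\in B(x_0,R/2)$. Then $d_n=x_n-y$ satisfies $\|d_n\|\le t$. Since $d_n\rightharpoonup0$, we have $\limsup\langle u_n,d_n\rangle\le t\rho$. By Lemma 2.4(ii), we may also assume that there are $h_n\rightharpoonup0$ with $\|h_n\|\le4t$ and $\langle u_n,h_n\rangle\to2t\rho$.

Put $b_n=(d_n+h_n)/2$, so that $h_n-b_n=b_n-d_n=(h_n-d_n)/2$. If $\{v_n\}$ is bounded and $v_n\in F(y+b_n)$ for almost all $n$, then monotonicity gives $\langle v_n-u_n,b_n-d_n\rangle\ge0$ for those $n$. Hence
$$\lim_{\mathcal U}\langle v_n,h_n-b_n\rangle\ge\tfrac12\lim_{\mathcal U}\langle u_n,h_n-d_n\rangle\ge t\rho/2.\tag{3.2}$$

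Define $z_0=y$ and
$$z_k(n_1,\dots,n_k)=y+\sum_{j=1}^k\big(b_{n_j}+(j-1)h_{n_j}\big).$$
Each pair $z_k,z_{k-1}$ satisfies (2.2), and $\operatorname{Lim}z_k=y$. The $j$th summand has norm at most $4tj$. Applying $(S_q)$ successively in $n_k,\dots,n_1$, we get
$$\operatorname{Lim}\|z_k-y\|\le4\beta t\,k^{1+1/q},\qquad\operatorname{Lim}\|h_{n_1}+\dots+h_{n_k}\|\le4\beta t\,k^{1/q}.\tag{3.3}$$

Let $\lambda=(R/(16\beta t))^{q/(q+1)}$. Suppose first that $\lambda\ge1$, and put $N=\lfloor\lambda\rfloor\ge\lambda/2$. For $k\le N$, (3.3) gives $\operatorname{Lim}\|z_k-y\|\le R/4$, so almost all values of $z_k$ lie in $D=B(x_0,R)$. Let $f$ be a selection of $F$ on $D$, extended by zero. Applying Proposition 2.5 $N$ times and using (3.2) and (3.3), we obtain
$$Nt\rho/2\le S(z_N)\le4\beta tMN^{1/q}.$$
Therefore
$$\rho\le16\beta M\lambda^{-(q-1)/q}=16\beta M(16\beta t/R)^\gamma .$$
If $\lambda<1$, the same bound follows from $\rho\le2M$. This proves (3.1). $\square$

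Compactness survives, without a rate, in all reflexive spaces. The proof is different, because sums of weakly null sequences may now grow linearly in norm.

**Theorem 3.2.** *Let $X$ be reflexive, let $F$ be monotone and weakly closed, and let $x$ be an interior point of its domain. If $x_n\to x$ and $u_n\in F(x_n)$, then a subsequence of $\{u_n\}$ converges in norm to a point of $F(x)$. In particular, $F(x)$ is norm compact and $F$ is norm-to-norm upper semicontinuous at $x$.*

*Proof.* We may take $x=0$. By Lemma 2.3, the values of $F$ on some ball $B_{\rho_0}$ are nonempty and bounded by some $M>0$. For $0<\rho\le\rho_0$ put
$$\sigma_\rho(h)=\sup\{\langle v,h\rangle:v\in F(B_\rho)\}.$$
These functions are positively homogeneous and $M$-Lipschitz.

*Claim.* Given $0<\rho'\le\rho_0$ and $\eta>0$, there is $\rho\in(0,\rho')$ such that every compact set $E\subset B_1$ admits a convex weak neighborhood $V$ of $0$ with
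$$\sigma_{\rho'}(h+k)\ge\sigma_\rho(h)+\sigma_\rho(k)-\eta,\quad\forall h\in E,\ k\in V\cap B_1.\tag{3.4}$$

Put $t=\rho'/2$ and choose $0<\rho\le\rho'/4$ with $6M\rho/t\le\eta/4$. Suppose that no $V$ works for $E$. By compactness of $E$ and the Lipschitz property, there are $h\in E$ and a net $k_i\rightharpoonup0$ in $B_1$ such that
$$\limsup_i\,[\sigma_{\rho'}(h+k_i)-\sigma_\rho(h)-\sigma_\rho(k_i)]\le-\eta.\tag{3.5}$$
Choose $y,y_i\in B_\rho$, $w\in F(y)$ and $w_i\in F(y_i)$ with
$$\langle w,h\rangle\ge\sigma_\rho(h)-\eta/4,\qquad\langle w_i,k_i\rangle\ge\sigma_\rho(k_i)-\eta/4 .$$
The points $y+\rho h+tk_i$ lie in $B_{\rho'}$. Take $v_i\in F(y+\rho h+tk_i)$. Along a subnet, $v_i\rightharpoonup v\in F(y+\rho h)$. Monotonicity gives $\langle v,h\rangle\ge\langle w,h\rangle$ and
$$t\langle v_i-w_i,k_i\rangle\ge-\langle v_i-w_i,y+\rho h-y_i\rangle\ge-6M\rho .$$
Along this subnet, therefore,
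$$\sigma_{\rho'}(h+k_i)\ge\langle v_i,h+k_i\rangle\ge\sigma_\rho(h)+\sigma_\rho(k_i)-3\eta/4-o(1).$$
This contradicts (3.5) and proves the claim.

Now suppose that $\{u_n\}$ has no norm convergent subsequence. By Lemma 2.4(ii), after passing to a subsequence there are $r>0$ and $g_n\rightharpoonup0$ in $B_1$ with $\langle u_n,g_n\rangle\ge r$. For $j\ge1$, let $\rho_j$ be given by the claim for $\rho'=\rho_{j-1}$ and $\eta_j=2^{-j-1}r$. Choose $n_1<n_2<\cdots$ and $V_1,V_2,\dots$ inductively, so that
$$\|x_{n_j}\|\le\rho_j,\qquad g_{n_j}\in V_1\cap\dots\cap V_{j-1},$$
and $V_j$ satisfies (3.4) for $\rho_{j-1},\rho_j,\eta_j$ and the segment $E=[0,g_{n_j}]$. Note that $\sigma_{\rho_j}(g_{n_j})\ge r$.

Let $\lambda_1,\dots,\lambda_N\ge0$ have sum $1$. Put $k_j=\sum_{i=j}^N\lambda_ig_{n_i}$ and $k_{N+1}=0$. Since $k_{j+1}\in V_j\cap B_1$, we have
$$\sigma_{\rho_{j-1}}(k_j)\ge\lambda_jr+\sigma_{\rho_j}(k_{j+1})-\eta_j .$$
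Summing over $j$ gives $M\|k_1\|\ge\sigma_{\rho_0}(k_1)\ge r/2$. Thus the convex hull of the weakly null sequence $\{g_{n_j}\}$ stays away from $0$, contrary to Mazur's theorem. So a subsequence of $\{u_n\}$ converges in norm, and its limit lies in $F(x)$ by closedness. $\square$

**Remark 3.3.** With weak closedness understood as in Definition 2.1, the mappings in Theorems 3.5, 4.4, 4.5, 4.7, 5.8, 5.9, 5.12 and 6.1 of [3], taken with nonempty values, are always compact-valued and upper semicontinuous. No noncompact-valued example for these theorems exists. This does not apply to Theorems 3.6 and 6.3 of [3], which do not assume monotonicity.

## 4. Rate of Levitin–Polyak Well-Posedness of GMVI$(F,\phi,K)$

In this section we use the following hypothesis.

**(H)** $F:X\to2^{X^*}$ has nonempty values and is monotone, weakly closed, coercive and bounded on bounded sets.

For $v\in F(z)$ and $w\in F(2x)$, monotonicity gives $2\langle v,z-x\rangle\ge\langle v,z\rangle+\langle w,z-2x\rangle$. Hence (H) implies that, for every $R>0$,
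$$\frac{\langle v,z-x\rangle}{\|z\|}\to+\infty\quad\text{as }\|z\|\to\infty,\ \text{ uniformly in }v\in F(z),\ x\in B_R.\tag{4.1}$$
We first show that this condition at infinity controls $F$ at all small scales.

**Theorem 4.1.** *Let $X$ have $(C_s)$ and let $F$ satisfy* (H). *For every $R>0$ there is $c>0$ such that*
$$\liminf_n\langle u_n,x_n-x\rangle\ge c\,t^{2s}\tag{4.2}$$
*whenever $x_n\in B_R$, $u_n\in F(x_n)$, $x_n\rightharpoonup x$ and $\|x_n-x\|\to t$.*

*Proof.* Put $d_n=x_n-x$. Pass to a subsequence along which $\langle u_n,d_n\rangle$ tends to its lower limit $e$. Let $f$ be a selection of $F$. Since $\langle u_n,d_n\rangle\ge\langle f(x),d_n\rangle\to0$, we have $e\ge0$. So we may assume $t>0$.

Fix an integer $N\ge1$. For $0\le k\le N$ put
$$\tau_k=1-\frac k{2N},\qquad z_k=x+\tau_k(d_{n_1}+\dots+d_{n_k}),\qquad h_n=-\frac{d_n}{2N}.$$
For $k\ge1$, the pair $z_k,z_{k-1}$ satisfies (2.2) with $b_n=\tau_kd_n$, and then $h_n-b_n=-\tau_{k-1}d_n$. Since $\tau_k<1$, every $v_n\in F(x+\tau_kd_n)$ satisfies $\langle v_n,d_n\rangle\le\langle u_n,d_n\rangle$. Proposition 2.5 with $D=X$ gives $S(z_k)\ge S(z_{k-1})-e$, and so $S(z_N)\ge-Ne$. As $h_{n_1}+\dots+h_{n_N}=-(z_N-x)/N$, this means
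$$\operatorname{Lim}\langle f(z_N),z_N-x\rangle\le N^2e.\tag{4.3}$$
On the other hand, repeated use of $(C_s)$ gives
$$\operatorname{Lim}\|z_N-x\|\ge\tfrac12atN^{1/s}.$$

By (4.1), there is $L>0$, depending only on $F$ and $R$, such that $\langle f(z),z-x\rangle\ge1$ whenever $\|z-x\|\ge L$. Take $N=\lfloor(2L/(at))^s\rfloor+1$. Then $\|z_N-x\|>L$ for almost all indices, and (4.3) yields $e\ge N^{-2}$. Since $t\le2R$, we have $N\le((2L/a)^s+(2R)^s)t^{-s}$. This proves (4.2). $\square$

**Theorem 4.2.** *Let $X$ have $(C_s)$, let $F$ satisfy* (H), *and let $\phi:X\to\mathbf R$ be convex and Lipschitz on bounded sets. Put*
$$r=\min\{p,2s\},\qquad\kappa=\frac{r-1}{r(2s-1)},$$
*with $r=2s$ if $\alpha=0$. Then for every $R>0$ there is $C$ such that*
$$\mu(\Omega_\alpha(\epsilon)\cap B_R)\le C\epsilon^\kappa,\quad0<\epsilon\le1.$$
*If $\alpha=0$ or $K$ is bounded, the same estimate holds for $\mu(\Omega_\alpha(\epsilon))$.*

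*Proof.* Let $x_n\in\Omega_\alpha(\epsilon)\cap B_R$, with $u_n\in F(x_n)$ as in (2.1). Suppose that $x_n\rightharpoonup x$ and $\|x_n-x\|\to t$. By Lemma 2.4(i), it suffices to bound $t$ by a fixed multiple of $\epsilon^\kappa$.

Let $\bar x_n$ be a nearest point of $K$ to $x_n$. Along a subsequence, $\bar x_n\rightharpoonup\bar x\in K$, and $\|x-\bar x\|\le\epsilon$. For $\tau\in(0,1]$ put $y_n=(1-\tau)\bar x_n+\tau\bar x\in K$. This point is within $\epsilon$ of $(1-\tau)x_n+\tau x$. Let $M$ bound both $F$ and the Lipschitz constant of $\phi$ on $B_{R+1}$. Then
$$\begin{aligned}\langle u_n,x_n-y_n\rangle&\ge\tau\langle u_n,x_n-x\rangle-M\epsilon,\\ \phi(x_n)-\phi(y_n)&\ge\tau(\phi(x_n)-\phi(x))-M\epsilon,\\ \alpha(x_n-y_n)&\le C_1(\tau^r\|x_n-x\|^r+\epsilon).\end{aligned}$$
The last line uses $1<r\le p$, $\epsilon\le1$ and $\|x_n-y_n\|\le2R+1$.

Insert these bounds in (2.1) with $y=y_n$. By Theorem 4.1 and the weak lower semicontinuity of $\phi$,
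$$\tau t^{2s}\le C_2\big((\tau t)^r+\epsilon\big),\quad\forall\tau\in(0,1],\tag{4.4}$$
where $C_2$ is independent of $\epsilon$, $\tau$ and the sequence. If $t\le\epsilon^{1/r}$, then $t\le\epsilon^\kappa$ because $\kappa\le1/r$. Otherwise take $\tau=\epsilon^{1/r}/t$ in (4.4). This gives $t^{2s-1}\le2C_2\epsilon^{1-1/r}$, as required.

If $K$ is bounded, so is $\Omega_\alpha(1)$. If $\alpha=0$, fix $y_0\in K$. Since $\phi$ has a continuous affine minorant, (2.1) gives $\langle u,x-y_0\rangle\le C_3(1+\|x\|)$ for $x\in\Omega_0(1)$. Hence $\Omega_0(1)$ is bounded by (4.1). $\square$

For subdifferentials the exponent is better. The proof adapts the integration argument that Gossez and Lami Dozo [8] used for duality mappings.

**Proposition 4.3.** *If, in addition, $F=\partial g$ for a continuous convex function $g:X\to\mathbf R$, then Theorems 4.1 and 4.2 hold with $2s$ replaced by $s$ throughout.*

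*Proof.* Keep the notation $d_n,e,f$ from the proof of Theorem 4.1. For fixed $w\in X$,
$$g(x+d_n+w)-g(x+d_n)=\int_0^1\langle f(x+d_n+\theta w),w\rangle\,d\theta .$$
At each point of differentiability of $\theta\mapsto g(x+\theta w)$, all elements of $F(x+\theta w)$ take the same value at $w$. By weak closedness and boundedness, the integrand converges to that value. By dominated convergence, the integral tends to $g(x+w)-g(x)$.

For $z=x+d_{n_1}+\dots+d_{n_N}$, induction on $N$ now gives
$$\operatorname{Lim}g(z)-g(x)=N\lim_{\mathcal U}\,(g(x_n)-g(x))\le Ne .$$
For any $y\in X$, with $m=(x+y)/2$, we have $g(y)-g(x)\ge\langle f(x)+f(m),m-x\rangle$. By (4.1), this is at least $1$ once $\|y-x\|\ge L$, for some $L$ depending only on $F$ and $R$. Since $\operatorname{Lim}\|z-x\|\ge atN^{1/s}$, choosing $N$ as before gives $e\ge1/N\ge ct^s$. The proof of Theorem 4.2 then applies with $s$ in place of $2s$. $\square$

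**Remark 4.4.** Assume the hypotheses of Theorem 4.2, with $\alpha=0$ or $K$ bounded, and suppose that a solution exists. Then the problem is strongly LP $\alpha$-well-posed in the generalized sense, by [3, Theorem 3.6]. Theorem 4.2 gives the convergence in that criterion an exponent independent of $F$, $\phi$ and $K$. The degree $p$ of the tolerance affects this exponent only below the threshold $p=2s$.

## 5. Links with Inclusion and Fixed Point Problems

For $A:X\to2^{X^*}$, let $\mathrm{IP}(A)$ be the problem $0\in A(x)$, and put
$$\Gamma_A(\epsilon)=\{x:\ \|y\|\le\epsilon\text{ for some }y\in A(x)\}.$$
A sequence $\{x_n\}$ is *approximating* if there are $y_n\in A(x_n)$ with $y_n\to0$. The problem is *strongly (weakly) LP well-posed in the generalized sense* if it is solvable and every approximating sequence has a subsequence converging strongly (weakly) to a solution. We write $\delta_K$ for the indicator function of $K$.

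**Theorem 5.1.** *Let $X$ have $(C_s)$ and let $F$ satisfy* (H). *Let $\phi$ and $K$ be as in Section 2, and put $A=F+\partial(\phi+\delta_K)$. Then there is $C$ such that*
$$\mu(\Gamma_A(\epsilon))\le C\epsilon^{1/(2s-1)},\quad0<\epsilon\le1.$$

*Proof.* Put $\psi=\phi+\delta_K$. Each $x\in\Gamma_A(\epsilon)$ admits $u\in F(x)$ with
$$\langle u,x-y\rangle+\psi(x)-\psi(y)\le\epsilon\|x-y\|,\quad\forall y\in\operatorname{dom}\psi.\tag{5.1}$$
Fix one such $y$. By (4.1) and the existence of a continuous affine minorant of $\psi$, the set $\Gamma_A(1)$ is bounded. By (5.1), $\psi$ is then bounded above on it.

Let $x_n\in\Gamma_A(\epsilon)$, $x_n\rightharpoonup\bar x$ and $\|x_n-\bar x\|\to t$. Then $\psi(\bar x)\le\liminf\psi(x_n)<\infty$. Apply (5.1) to $x_n$ with $y=\bar x$. Theorem 4.1 gives $ct^{2s}\le\epsilon t$, and Lemma 2.4(i) completes the proof. $\square$

When the whole operator is weakly closed, coercivity is not needed.

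**Theorem 5.2.** *Let $X$ be reflexive and let $A$ be maximal monotone and weakly closed. The following are equivalent:*

(i) $\mathrm{IP}(A)$ *is weakly LP well-posed in the generalized sense;*

(ii) $\mathrm{IP}(A)$ *is solvable and $\Gamma_A(\epsilon_0)$ is bounded for some $\epsilon_0>0$;*

(iii) $\mathrm{IP}(A)$ *is strongly LP well-posed in the generalized sense.*

*If they hold and $X$ has $(C_s)$, then $\mu(\Gamma_A(\epsilon))=O(\epsilon^{1/(2s-1)})$ as $\epsilon\to0$.*

*Proof.* Clearly (iii) implies (i). If every $\Gamma_A(\epsilon)$ were unbounded, there would be an approximating sequence with $\|x_n\|\to\infty$. So (i) implies (ii).

Assume (ii). The mapping $A^{-1}:X^*\to2^X$ is maximal monotone, weakly closed and locally bounded at $0$. By Lemma 2.3, $0$ is interior to its domain. Theorem 3.2 for $A^{-1}$ gives (iii).

Finally, if $X$ has $(C_s)$, then $X^*$ has $(S_{s'})$ by Lemma 2.4(iii). Apply Theorem 3.1 to $A^{-1}$ and the ball of radius $\epsilon$ about $0$, noting that $(s'-1)/(s'+1)=1/(2s-1)$. $\square$

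In Hilbert space, a maximal monotone operator is weakly closed exactly when its resolvent is weakly sequentially continuous [1]. This suggests the following fixed point form.

**Corollary 5.3.** *Let $T$ be a nonexpansive, weakly sequentially continuous self-mapping of a Hilbert space, and let $T$ have a fixed point. If $\{x:\|x-Tx\|\le\epsilon_0\}$ is bounded for some $\epsilon_0>0$, then*
$$\mu(\{x:\|x-Tx\|\le\epsilon\})=O(\epsilon^{1/3})\quad\text{as }\epsilon\to0.$$

*Proof.* The mapping $I-T$ is continuous and monotone, hence maximal monotone. It is also weakly closed. Apply Theorem 5.2 with $s=2$. $\square$

## 6. Optimality of the Exponents

In this section one family of mappings gives all the lower bounds. Fix $1<s<\infty$. For $x\in\ell_s$ put $w_0(x)=0$, $w_n(x)=\sum_{k\le n}|x_k|^s$, and
$$G(x)_n=\big(w_n(x)+w_{n-1}(x)\big)\,|x_n|^{s-1}\operatorname{sgn}x_n .$$
Then
$$G(x)_n\,x_n=w_n(x)^2-w_{n-1}(x)^2.\tag{6.1}$$
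Thus $G$ is the coordinate-increment discrete gradient of $\|x\|^{2s}$, a construction introduced in numerical integration by Itoh and Abe [9]. Let $e_n$ denote the unit vectors.

**Proposition 6.1.** *The mapping $G$ is a weakly sequentially continuous bijection of $\ell_s$ onto $\ell_{s'}$, and it satisfies* (H). *Moreover,*
$$\langle G(x),x\rangle=\|x\|^{2s},\qquad\|x\|^{2s-1}\le\|G(x)\|\le2\|x\|^{2s-1},\qquad G(te_n)=t^{2s-1}e_n\quad(t\ge0).$$

*Proof.* The upper bound and the formula for $G(te_n)$ follow from the definition. Summing (6.1) gives the first identity, and hence the lower bound and coercivity.

Each coordinate of $G$ is a continuous function of finitely many coordinates of $x$. So the graph is weakly closed, even for arbitrary nets. Being also bounded on bounded sets, $G$ is weakly sequentially continuous.

To prove monotonicity, put $P_n=w_n(x)$, $Q_n=w_n(y)$, $P=\|x\|^s$ and $Q=\|y\|^s$. Young's inequality gives
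$$|x_n|^{s-1}|y_n|\le\frac{P_n-P_{n-1}}{s'}+\frac{Q_n-Q_{n-1}}s,$$
and likewise with $x$ and $y$ interchanged. We also have the identity
$$(P_n+P_{n-1})(Q_n-Q_{n-1})+(Q_n+Q_{n-1})(P_n-P_{n-1})=2(P_nQ_n-P_{n-1}Q_{n-1}).$$
Summing over $n$, we obtain
$$\langle G(x),y\rangle+\langle G(y),x\rangle\le\frac{P^2+Q^2}{s'}+\frac{2PQ}s .$$
Therefore $\langle G(x)-G(y),x-y\rangle\ge(P-Q)^2/s\ge0$.

Finally, let $u\in\ell_{s'}$. The equations
$$(2w_{n-1}+|x_n|^s)|x_n|^{s-1}\operatorname{sgn}x_n=u_n$$
determine $x_1,x_2,\dots$ successively and uniquely. By (6.1), $w_n^2=\sum_{k\le n}u_kx_k\le\|u\|w_n^{1/s}$. Hence $x\in\ell_s$ and $G(x)=u$. $\square$

**Theorem 6.2.** *Let $1<q,s<\infty$ and $0<\epsilon\le1$.*

(i) *There is a weakly closed monotone mapping $F:\ell_q\to\ell_{q'}$, bounded by $1$ on $B_1$, such that for $0<t\le1/2$ the sets $E_t=\{te_n:n\in\mathbf N\}$ satisfy*
$$\mu(E_t)\le2t,\qquad\mu(F(E_t))\ge t^{(q-1)/(q+1)}.$$

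(ii) *Let $K=\{x\in\ell_s:\|x\|\le1,\ x_n\ge0\ \forall n\}$, and let $\alpha=0$ or $\alpha=\|\cdot\|^p$ with $p>1$. Then* $\mathrm{GMVI}(G,0,K)$ *has the unique solution $0$ and, with $\kappa$ as in Theorem 4.2,*
$$\mu(\Omega_\alpha(\epsilon))\ge\epsilon^\kappa.$$

(iii) *For $A=G$ and for $A=G+\partial\delta_K$, we have $\mu(\Gamma_A(\epsilon))\ge\epsilon^{1/(2s-1)}$.*

(iv) *For $s=2$, the mapping $T=(I+G)^{-1}$ satisfies the hypotheses of Corollary 5.3, and $\mu(\{x:\|x-Tx\|\le\epsilon\})\ge\epsilon^{1/3}$.*

*Hence none of the exponents in Theorems 3.1, 4.2, 5.1 and 5.2 or in Corollary 5.3 can be increased.*

*Proof.* A set containing $te_n$ for all $n$ has measure of noncompactness at least $t$. We use this in each case.

(i) Take $s=q'$ and $F=G^{-1}$. Then $F(te_n)=t^{1/(2s-1)}e_n$ and $1/(2s-1)=(q-1)/(q+1)$. The other properties follow from Proposition 6.1.

(ii) The point $0$ is a solution. Testing any solution $x$ with $y=0$ gives $\|x\|^{2s}\le0$, so it is the only one. Now let $x=te_n$ with $t=\epsilon^\kappa\le1$, and let $y\in K$.

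If $\alpha=0$ or $p\ge2s$, then $\kappa=1/(2s)$ and
$$\langle G(x),x-y\rangle=t^{2s}-t^{2s-1}y_n\le\epsilon .$$
Otherwise $\kappa=1/(p'(2s-1))$, and Young's inequality gives
$$\langle G(x),x-y\rangle\le t^{2s-1}\|x-y\|\le\|x-y\|^p+t^{(2s-1)p'}=\alpha(x-y)+\epsilon .$$
In both cases $te_n\in\Omega_\alpha(\epsilon)$ for all $n$.

(iii) For $t=\epsilon^{1/(2s-1)}$ we have $\epsilon e_n\in A(te_n)$. Note that $G$ is monotone and hemicontinuous, hence maximal monotone. It satisfies condition (ii) of Theorem 5.2 by Proposition 6.1.

(iv) By Minty's theorem, $T$ is everywhere defined and nonexpansive. Its graph is weakly closed, so it is weakly sequentially continuous. Also $T0=0$. Since $x-Tx=G(Tx)$, the inequality $\|x-Tx\|\le\epsilon$ implies $\|x\|\le\epsilon^{1/3}+\epsilon$. For $t=\epsilon^{1/3}$, the points $x=(t+t^3)e_n$ satisfy $Tx=te_n$ and $\|x-Tx\|=\epsilon$. $\square$

The last example shows that weak closedness, monotonicity and coercivity are each needed in Theorem 4.2.

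**Example 6.3.** Let $X=\ell_2$, $\phi=0$ and $\alpha=0$, and let $K$ be as in Theorem 6.2(ii).

(a) Let $\omega$ be any increasing homeomorphism of $[0,\infty)$, and put $\chi=\omega^{-1}$. Define
$$F_1(x)=\chi(\|x\|)\,x,\qquad F_2(x)_n=\chi\big(w_n(x)^{1/2}\big)\,x_n .$$
The mapping $F_1$ is the continuous gradient of a convex function, and it satisfies every part of (H) other than weak closedness. The mapping $F_2$ is weakly sequentially continuous, and
$$\langle F_2(x),x\rangle\ge\int_0^{\|x\|^2}\chi(\sqrt w)\,dw .$$
So it satisfies every part of (H) other than monotonicity.

If $t=\omega(\epsilon)\le1$, then $\langle F_i(te_n),te_n-y\rangle\le\chi(t)t^2\le\epsilon$ for $y\in K$ and $i=1,2$. Hence $\mu(\Omega_0(\epsilon))\ge\omega(\epsilon)$ for both mappings, and $\omega$ may tend to zero arbitrarily slowly.

(b) The standard diagonal operator $F_3(x)=(x_n/n)_n$ satisfies every part of (H) other than coercivity, and $0$ is the only solution. Yet $e_n\in\Omega_0(1/n)$, so $\mu(\Omega_0(\epsilon))\ge1$ for every $\epsilon>0$. In particular, uniqueness does not imply strong LP well-posedness under the hypotheses of [3, Theorem 6.1]. That theorem has not been used above.

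**Remark 6.4.** The space $\ell_s$ is $s$-uniformly convex for $s\ge2$, and $\ell_q$ is $q$-uniformly smooth for $1<q\le2$. So the exponents are optimal within the classes of spaces considered in Section 5 of [3]. For $s=2$ the mapping $G$ is a continuous cubic polynomial, so no smoothness assumption on $F$ can improve the rate $\epsilon^{1/4}$ of Theorem 4.2 in Hilbert space.

## References

[1] H. H. Bauschke, S. M. Moffat and X. Wang, *Firmly nonexpansive mappings and maximally monotone operators: correspondence and duality*, Set-Valued Var. Anal. **20** (2012), 131–153.

[2] A. Brunel and L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory **7** (1974), 294–299.

[3] L. C. Ceng, F. Q. Xia and J. C. Yao, *Levitin-Polyak well-posedness of noncompact generalized mixed variational inequalities in reflexive Banach spaces*, Pure Appl. Funct. Anal. **1** (2016), 475–503.

[4] L. C. Ceng and J. C. Yao, *Well-posedness of generalized mixed variational inequalities, inclusion problems and fixed-point problems*, Nonlinear Anal. **69** (2008), 4585–4603.

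[5] Y. P. Fang, N. J. Huang and J. C. Yao, *Well-posedness of mixed variational inequalities, inclusion problems and fixed-point problems*, J. Global Optim. **41** (2008), 117–133.

[6] S. P. Fitzpatrick, *Continuity of nonlinear monotone operators*, Proc. Amer. Math. Soc. **62** (1977), 111–116.

[7] M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl. **5** (1970), 225–229.

[8] J.-P. Gossez and E. Lami Dozo, *Some geometric properties related to the fixed point theory for nonexpansive mappings*, Pacific J. Math. **40** (1972), 565–573.

[9] T. Itoh and K. Abe, *Hamiltonian-conserving discrete canonical equations based on variational difference quotients*, J. Comput. Phys. **76** (1988), 85–102.

[10] P. O. Kasyanov, *Compact moduli of continuity and semibounded variation of nonlinear operators*, preprint, arXiv:2612.25675, 2026.

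[11] E. S. Levitin and B. T. Polyak, *Convergence of minimizing sequences in conditional extremum problems*, Soviet Math. Dokl. **7** (1966), 764–767.

[12] X. B. Li and F. Q. Xia, *Levitin-Polyak well-posedness of a generalized mixed variational inequality in Banach spaces*, Nonlinear Anal. **75** (2012), 2139–2153.

[13] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.

[14] A. N. Tykhonov, *On the stability of the functional optimization problem*, USSR J. Comput. Math. Math. Phys. **6** (1966), 631–634.

[15] L. Veselý, *Norm-to-weak upper semicontinuous monotone operators are generically strongly continuous*, Acta Math. Univ. Comenianae **61** (1992), 21–25.

[16] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
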